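# Learning Convex Combinations of Kernels in a Data-Independent Number of Greedy Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyriou, Micchelli and Pontil proposed to learn a kernel in the convex hull of a compact set of basic kernels by mixing in one basic kernel at a time, and left the convergence of this method open. We show that its complexity is decided by the step size. If the line search stops once the slope has been halved, then $O((m/\varepsilon)\log(m/\varepsilon))$ iterations from a suitable initial kernel give relative error $\varepsilon$ on $m$ examples. The constant is the same for every convex loss, smooth or not, every set of basic kernels, every data set and every regularization parameter $\mu$. For Gaussian kernels with variance in a compact interval we also remove the dependence on $m$, and for the square loss we find the exact worst-case order. Greedier rules admit no such bounds. The original exact line search can need order $1/\mu$ iterations on three examples, and with the hinge loss it can converge to the wrong value. Reoptimizing all the weights can take $2^{m-1}$ iterations on problems which the shorter step solves in $O(m^3)$.

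## 1 Introduction

Many learning methods fit a function to examples $\{(x_j,y_j): j\in\mathbb N_m\}$, where $\mathbb N_m:=\{1,\dots,m\}$, by solving the problem

$$Q_\mu(K):=\min\{Q(f(x_1),\dots,f(x_m))+\mu\|f\|_K^2: f\in\mathcal H_K\}.\tag{1}$$

Here $Q$ is a convex loss which depends on the outputs, $\mu>0$, and $\mathcal H_K$ is the reproducing kernel Hilbert space of a kernel $K$. The value (1) can itself be used to select the kernel [11, 13]. Argyriou, Micchelli and Pontil [3] studied the problem

$$Q_\mu(\mathcal K):=\min\{Q_\mu(K):K\in\mathcal K\},\tag{2}$$

where $\mathcal K$ is the convex hull of basic kernels $G(\omega)$ indexed by a compact set $\Omega$. They proved that $m+1$ basic kernels suffice for an optimal mixture. They also gave a greedy algorithm, which repeatedly finds an improving basic kernel and mixes it in with the best possible weight. Its convergence is the first open question in their paper.

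For positive definite basic kernels and exact search over $\Omega$, convergence without a rate was shown in [2]. A *fully corrective* variant, which reoptimizes all the weights, is studied in [6, 8]. These algorithms are Frank–Wolfe methods [5], and the general rates for such methods rest on a curvature bound [7, 20]. For problem (2) that bound is polynomial in $1/\mu$ or in the condition numbers of the kernel matrices. It says little about the experiments in [3], where $\mu=10^{-7}$, and it may be infinite for a nonsmooth loss. The number $m+1$, in contrast, is unaffected by the loss, by $\mu$ and by conditioning. We ask whether the number of greedy steps can be equally unaffected.

The closest results come from optimal design. Khachiyan [9] obtained a rate free of conditioning for the objective $-\log\det$, and Zhao and Freund [21] extended it to logarithmically homogeneous self-concordant barriers. Such objectives keep the iterates away from singular matrices, which (1) does not. For singular optimal designs, convergence is proved in [4, 17], while the rates in [1, 15] assume that certain quantities stay bounded along the run. Cutting plane methods [18] applied to the dual of (2) depend logarithmically on the accuracy, but they are not of the greedy form and their iteration bounds are at least linear in $m$.

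In this paper we answer the question positively for a damped step, and negatively for the two step rules above. Section 2 collects the inequalities we need. In Section 3 we prove a bound which depends only on $m$ and the accuracy (Theorem 1 and Corollary 1), and a bound for Gaussians which does not depend on $m$ (Theorem 2). For the square loss we prove the bound $O((1+\Gamma)/\varepsilon)$, where $\Gamma$ is the largest value of $\log\det(I+K/\mu)$ on $\mathcal K$ (Theorem 3). In Section 4 we show that this last bound is attained (Theorem 4), and that exact line search and full correction can both be exponentially slower (Theorems 5 and 6).

The damped step is a form of the classical line search conditions of Wolfe [19], and counting steps by the growth of a determinant is familiar from [9, 16]. The new point is that the damped step controls the conditioning of the iterates although the objective does not. A step can be short only if it enlarges the kernel in a direction where the kernel is small, and the total length of all steps is only $O(\log(1/\varepsilon))$.

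## 2 Background and Notation

We identify a kernel with its $m\times m$ matrix on the inputs. We write $(\cdot,\cdot)$ for the Euclidean inner product and $A\preceq B$ when $B-A$ is positive semi-definite. The map $G$ is continuous on $\Omega$ and its values are positive semi-definite, possibly singular. The loss $Q:\mathbb R^m\to[0,\infty)$ is convex. We assume $Q(0)>0$, since otherwise (1) vanishes for every kernel. By the representer theorem,

$$Q_\mu(K)=\min\{Q(Kc)+\mu(c,Kc):c\in\mathbb R^m\}>0.\tag{3}$$

The optimality condition for minimizing $Q(K^{1/2}v)+\mu\|v\|^2$ over $v$ provides a vector $c_K$ such that

$$-2\mu c_K\in\partial Q(Kc_K).\tag{4}$$

For $c=c_K$, every positive semi-definite $B$ and every $b\in\mathbb R^m$, we then have

$$Q(Bb)+\mu(b,Bb)\ge Q(Kc)-2\mu(c,Bb-Kc)+\mu(b,Bb)\ge Q(Kc)+2\mu(c,Kc)-\mu(c,Bc).$$

The case $B=K$ shows that any solution of (4) is a minimizer in (3). Hence $c_K$ is unique when $K$ is positive definite. For the square loss $Q(w)=\|w-y\|^2$ it is always unique, with $c_K=(K+\mu I)^{-1}y$ and $Q_\mu(K)=\mu(y,c_K)$. For general $B$ we obtain

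$$Q_\mu(B)\ge(1-\gamma(B,K))\,Q_\mu(K),\qquad \gamma(B,K):=\frac{\mu(c_K,(B-K)c_K)}{Q_\mu(K)}.\tag{5}$$

Thus $Q_\mu$ is a supremum of affine functions, as in [3, 13], and problem (2) has a solution $\hat K$. Since $Q\ge0$, we also have

$$\mu(c_K,Bc_K)\le(1+\gamma(B,K))\,Q_\mu(K).\tag{6}$$

We measure accuracy by the *relative error* $r(K):=1-Q_\mu(\hat K)/Q_\mu(K)$.

**Lemma 1.** *If $K\in\mathcal K$ and $r=r(K)$ then $\gamma(\hat K,K)\ge r$ and $(1-r)\gamma(\hat K,K)\ge r/4$.*

*Proof.* The first inequality is (5), and it implies the second when $r\le3/4$. Otherwise, let $s=2(1-r)<1$. Replacing $c$ by $c/s$ in (3) gives $Q_\mu(s\hat K)\le Q_\mu(\hat K)/s=Q_\mu(K)/2$. So, by (5), $1/2\le\gamma(s\hat K,K)\le s\gamma(\hat K,K)$. □

The next lemma takes the place of a curvature bound. It needs no smoothness of $Q$.

**Lemma 2.** *Let $K$ be positive definite, $0\preceq B\preceq\rho K$ and $\gamma:=\gamma(B,K)\ge0$. Then, for $\lambda\in[0,1/2]$,*

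$$Q_\mu((1-\lambda)K+\lambda B)\le\big(1-\lambda\gamma+2\lambda^2\rho(1+\gamma)\big)Q_\mu(K).\tag{7}$$

*For the square loss, (7) holds for all positive semi-definite $K$ and $B$ with $\gamma\ge0$ and $B+\mu I\preceq\rho(K+\mu I)$.*

*Proof.* Set $c=c_K$, $H=B-K$ and $K_\lambda=K+\lambda H$. We use the vector $K_\lambda^{-1}Kc$ in (3) for the kernel $K_\lambda$, which leaves the loss term unchanged. The identity $KK_\lambda^{-1}K=K-\lambda H+\lambda^2HK_\lambda^{-1}H$ gives

$$Q_\mu(K_\lambda)\le(1-\lambda\gamma)Q_\mu(K)+\lambda^2\mu(Hc,K_\lambda^{-1}Hc).$$

Since $K_\lambda\succeq K/2$, $BK^{-1}B\preceq\rho B$ and $(c,Kc)\le(c,Bc)$, we have

$$(Hc,K_\lambda^{-1}Hc)\le2\big[(c,BK^{-1}Bc)-2(c,Bc)+(c,Kc)\big]\le2\rho(c,Bc).$$

Now (6) yields (7). For the square loss, make the same computation with $K+\mu I$ and $B+\mu I$, using $y=(K+\mu I)c$ and $\mu(c,(B+\mu I)c)=(1+\gamma)Q_\mu(K)$. □

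## 3 Convergence of a Damped Greedy Algorithm

The algorithm is given in Figure 1. The search in Step 2 need only succeed up to a fixed factor $\theta\in(0,1]$, and the constants in our $O(\cdot)$ bounds depend on $\theta$ alone. The essential change from [3] is the linear term in Step 3, which stops the line search where the slope has fallen to half of its initial value.

> **Initialization:** Choose $K_1\in\mathcal K$, positive definite unless $Q$ is the square loss.
>
> **For** $t=1,2,\dots$:
>
> 1. Compute $c_{K_t}$.
> 2. Find a basic kernel $G_t$ with $\gamma_t:=\gamma(G_t,K_t)\ge\theta\max\{\gamma(G(\omega),K_t):\omega\in\Omega\}$. Stop if $\gamma_t=0$.
> 3. Let $\lambda_t$ minimize $Q_\mu((1-\lambda)K_t+\lambda G_t)+\frac12\lambda\gamma_tQ_\mu(K_t)$ over $\lambda\in[0,\frac12]$.
> 4. Set $K_{t+1}=(1-\lambda_t)K_t+\lambda_tG_t$.

**Fig. 1.** The damped greedy algorithm.

We write $r_t:=r(K_t)$. Because $\gamma(\cdot,K_t)$ is affine, $\gamma_t\ge\theta\gamma(\hat K,K_t)\ge\theta r_t$. In particular, the algorithm stops only at an optimal kernel, after which we regard the sequence as constant.

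**Lemma 3.** *At every step $r_{t+1}\le(1-\theta\lambda_t/8)\,r_t$. Moreover, if $K_t$, $G_t$ and $\rho$ satisfy either hypothesis of Lemma 2, then $\lambda_t\rho\ge\theta r_t/32$.*

*Proof.* Let $\psi$ be the function minimized in Step 3, divided by $Q_\mu(K_t)$. From $\psi(\lambda_t)\le\psi(0)$ we get

$$Q_\mu(K_{t+1})\le(1-\lambda_t\gamma_t/2)\,Q_\mu(K_t).\tag{8}$$

By Lemma 1 it follows that

$$1-r_{t+1}\ge(1-r_t)(1+\lambda_t\gamma_t/2)\ge1-r_t+\theta\lambda_tr_t/8,$$

which is the first claim.

Since $\gamma_t>0$, we have $\rho>1$. So the number

$$\bar\lambda:=\frac{\gamma_t}{8\rho(1+\gamma_t)}\tag{9}$$

lies in $[0,1/2]$. Inequalities (5) and (7) give

$$1-\lambda_t\gamma_t/2\le\psi(\lambda_t)\le\psi(\bar\lambda)\le1-\bar\lambda\gamma_t/4.$$

Hence $\lambda_t\ge\bar\lambda/2$. Finally, $\gamma_t\ge\theta r_t$ implies $\gamma_t/(1+\gamma_t)\ge\theta r_t/2$. □

We now turn a long run into a long increasing chain of matrices. After this step the loss and $\mu$ play no part in the count. For $\varepsilon\in(0,1)$ we put

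$$\delta:=\frac{\theta\varepsilon}{32},\qquad \ell:=\frac{16}{\theta}\log\frac1\varepsilon.$$

**Lemma 4.** *Suppose that $K_1$ is positive definite and $r_{T+1}>\varepsilon$. Then there are positive numbers $\alpha_t$, $t\in\mathbb N_T$, such that the matrices $A_t:=K_1+\sum_{s<t}\alpha_sG_s$ have the following properties.*

*(i) For $t\le T+1$, $A_t=W_tK_t$, where $W_t:=1+\sum_{s<t}\alpha_s\le e^\ell$.*

*(ii) If $t\le T$ and $G_t\preceq\rho A_t$, then $\alpha_t\rho\ge\delta$.*

*Proof.* Let $W_t=\prod_{s<t}(1-\lambda_s)^{-1}$ and $\alpha_t=\lambda_tW_{t+1}$. Then $W_{t+1}=W_t+\alpha_t$ and $W_{t+1}K_{t+1}=W_tK_t+\alpha_tG_t$. Lemma 3 gives

$$\varepsilon<r_{T+1}\le\exp\Big(-\frac\theta8\sum_{t\in\mathbb N_T}\lambda_t\Big),$$

so that $\sum_t\lambda_t\le\ell/2$. As $(1-\lambda)^{-1}\le e^{2\lambda}$ on $[0,1/2]$, this proves (i).

In (ii), the matrix $K_t$ is positive definite, $G_t\preceq\rho W_tK_t$ and $r_t>\varepsilon$. So Lemma 3 gives $\alpha_t\rho\ge\lambda_tW_t\rho\ge\delta$. □

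**Theorem 1.** *Let $Q$ be any nonnegative convex loss, let $\mu>0$ and let $K_1$ be positive definite. Set $L:=\max\{\log(\det K/\det K_1):K\in\mathcal K\}$. Then $r_{T+1}\le\varepsilon$ whenever*

$$T\ge\frac{64}{\theta\varepsilon}\Big(L+\frac{16m}{\theta}\log\frac1\varepsilon\Big).$$

*Proof.* Suppose that $r_{T+1}>\varepsilon$, and let $\rho_t$ be the largest eigenvalue of $A_t^{-1/2}G_tA_t^{-1/2}$. By Lemma 4(ii),

$$\det A_{t+1}\ge(1+\alpha_t\rho_t)\det A_t\ge(1+\delta)\det A_t.$$

By Lemma 4(i), $\det A_{T+1}\le e^{L+m\ell}\det A_1$. Hence $T\delta/2<T\log(1+\delta)\le L+m\ell$, contrary to the assumption on $T$. □

The data enter this bound only through $L$, which a suitable initial kernel controls.

**Corollary 1.** *If $\mathcal K$ contains a positive definite matrix, then a kernel with relative error at most $\varepsilon$ is obtained with $O((m/\varepsilon)\log(2m/\varepsilon))$ searches over $\Omega$, including those used to choose $K_1$.*

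*Proof.* Lemma 5 in the appendix uses $m$ searches to find $K_1$ with $L\le m\log(m/\theta)$. □

The factor $m$ cannot be avoided by any method which obtains one basic kernel per search. Indeed, let $e_j$ be the coordinate vectors and take the basic kernels $e_je_j^\top$, the square loss, $y=(1,\dots,1)$ and $\mu=1/(2m^2)$. A mixture which omits one of them has $Q_\mu\ge1$, while their average has $Q_\mu\le1/2$.

For the class of all radial kernels considered in [3], no initial phase is needed. There $\Omega=[0,\infty]$, all matrices have unit diagonal, and $G(\infty)=I$ for distinct inputs. Hadamard's inequality gives $L=0$ for $K_1=I$.

Two variations follow from the same proof. First, the explicit step (9), with the least $\rho$ such that $G_t\preceq\rho K_t$, satisfies (8) and can replace Step 3. Each iteration then solves exactly one problem of the form (1). Second, suppose that the search only maximizes $(c,G(\omega)c)$ up to a factor $\beta\in(0,1)$, and that we stop when $\gamma_t\le0$. Then $\gamma_t\ge\gamma(\beta\hat K,K_t)$. Repeating the argument with $\beta\hat K$ in place of $\hat K$ and $\theta=1$, we reach a value at most $Q_\mu(\mathcal K)/(\beta(1-\varepsilon))$ within the number of steps in Theorem 1.

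We next consider the main example of [3],

$$G(\omega)(x,x')=e^{-\omega\|x-x'\|^2},\qquad x,x'\in\mathbb R^d,\quad \omega\in[\omega_1,\omega_2],\quad\omega_1>0.\tag{10}$$

We say that Step 2 *favors $\omega_2$* if it returns $\omega\ne\omega_2$ only when $\gamma(G(\omega),K_t)>2\gamma(G(\omega_2),K_t)$. Any search acquires this property with one more evaluation, at the cost of halving $\theta$.

**Theorem 2.** *Consider the kernels (10) on distinct inputs and let $\kappa:=\omega_2/\omega_1$. Suppose that $K_1=G(\omega_2)$ and that Step 2 favors $\omega_2$. Then the relative error is at most $\varepsilon$ after*

$$O\Big(\frac1\varepsilon\Big(d\log(2\kappa)+\log\frac1\varepsilon\Big)^2\log\frac{2d\kappa}\varepsilon\Big)$$

*iterations, whatever the sample size, the data, the nonnegative convex loss and $\mu$.*

*Proof.* Suppose that $r_{T+1}>\varepsilon$, and write $B_s:=G(\omega_2/s)$ for $s\in[1,\kappa]$. The ratio of the Fourier transforms of the Gaussians $B_s$ and $B_1$ at the frequency $\xi$ is

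$$\varphi_s(u)=s^{d/2}e^{-(s-1)u},\qquad u=\|\xi\|^2/(4\omega_2).$$

A pointwise linear inequality between the functions $\varphi_s$ implies the same inequality between the matrices $B_s$. In particular, $B_s\preceq s^{d/2}B_1$.

First we show that no $s$ with $1<s\le1+\theta\varepsilon/(2d)$ is ever chosen. If $G_t=B_s$ for such an $s$, then $B_1\succeq(1-\theta\varepsilon/4)G_t$. By (6) and the inequality $\gamma_t/(1+\gamma_t)\ge\theta\varepsilon/2$, we obtain

$$\gamma(B_1,K_t)\ge\gamma_t-\frac{\theta\varepsilon}4(1+\gamma_t)\ge\frac{\gamma_t}2.$$

This is impossible because Step 2 favors $\omega_2$.

Let $D:=\ell+d+\frac d2\log\kappa$. We divide the remaining values of $s$ into at most $2+D\log(2d\kappa/(\theta\varepsilon))$ classes, namely $\{1\}$ and intervals on which $\log(s-1)$ varies by at most $1/D$. We claim that, for $s$ and $s'$ in the same class,

$$B_s\preceq10B_{s'}+e^{-\ell}B_1.\tag{11}$$

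This is clear for the class $\{1\}$. In any other class, $\varphi_s(u)>e^{-\ell}$ implies $(s-1)u\le D$, and then

$$\log\frac{\varphi_s(u)}{\varphi_{s'}(u)}=\frac d2\log\frac s{s'}+(s'-s)u\le\frac d{2D}+(e^{1/D}-1)D\le e-\frac12<\log10.$$

This proves (11).

Now fix a class, and let $q_t$ be the sum of the weights $\alpha_i$ over the steps $i<t$ which use it. Suppose that step $t$ uses it too. We sum (11) with these weights. Since $q_t\le e^\ell$ and $B_1\preceq A_t$, we find $q_tG_t\preceq11A_t$. Lemma 4(ii) gives $q_{t+1}\ge(1+\delta/11)q_t$.

We also have $G_t\preceq\kappa^{d/2}A_t$, so the first use of the class has weight at least $\delta\kappa^{-d/2}$. As the total weight never exceeds $e^\ell$, the class is used at most $1+(22/\delta)(D+\log(1/\delta))$ times. Multiplying by the number of classes bounds $T$. □

For the square loss and arbitrary basic kernels, the sample size can be replaced by

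$$\Gamma:=\max\{\Phi(K):K\in\mathcal K\},\qquad\Phi(K):=\log\det(I+K/\mu).$$

The quantity $\Phi/2$ is the information gain of Gaussian process regression [16]. It is much smaller than $m$ when the eigenvalues of $K$ decay quickly. If the basic kernels have trace at most $R$, then always $\Gamma\le m\log(1+R/(m\mu))$.

**Theorem 3.** *For the square loss and any $K_1\in\mathcal K$, at most $1024(1+\Gamma)/(\theta^2\varepsilon)$ indices $t$ satisfy $r_t>\varepsilon$.*

*Proof.* Let $\rho_t$ be the least number such that $G_t\preceq\rho_t(K_t+\mu I)$. Then $G_t+\mu I\preceq(1+\rho_t)(K_t+\mu I)$, and Lemma 3 gives

$$\log(1+\lambda_t\rho_t)+\lambda_t\ge\log(1+\lambda_t(1+\rho_t))\ge\theta r_t/64.$$

Since $(1-\lambda_t)K_t\preceq K_t$, we have $\Phi(K_{t+1})\ge\Phi((1-\lambda_t)K_t)+\log(1+\lambda_t\rho_t)$. The function $\Phi$ is concave and vanishes at zero, so $\Phi((1-\lambda_t)K_t)\ge\Phi(K_t)-\lambda_t\Gamma$. Together these inequalities give

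$$\theta r_t/64\le\Phi(K_{t+1})-\Phi(K_t)+(1+\Gamma)\lambda_t.\tag{12}$$

For $\eta>0$, the indices with $r_t\in(\eta,2\eta]$ are consecutive. By Lemma 3, their steps $\lambda_t$ sum to at most $(8/\theta)\log2+1/2\le7/\theta$, where the term $1/2$ accounts for the last one. Summing (12) shows that there are at most $512(1+\Gamma)/(\theta^2\eta)$ such indices. We conclude by adding over $\eta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ □

## 4 Lower Bounds for Greedy Algorithms

For the square loss it is convenient to work with

$$V(K):=\frac{\mu}{Q_\mu(K)}=\min\{(z,(K+\mu I)z):(z,y)=1\}.\tag{13}$$

We have $r(K)=1-V(K)/V(\hat K)$. The minimizer $z$ in (13) is a positive multiple of $c_K$, so an exact search maximizes $(z,(G(\omega)+\mu I)z)$ over $\Omega$.

We first show that Theorem 3 is sharp up to the constant.

**Theorem 4.** *Let $m\ge2$, $0<\varepsilon\le1/16$ and $0<\mu\le\varepsilon^3$. There are a square loss problem with $m+1$ basic kernels and an initial kernel for which $r_T\le\varepsilon$ implies*

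$$T\ge\frac m{32\varepsilon}\log\frac m\mu\ge\frac\Gamma{64\varepsilon}.$$

*This holds for any choice of improving kernels $G_t$, with the damped or the exact line search.*

*Proof.* Let $y=(1,\dots,1)$. The basic kernels are $K_1=yy^\top$ and $B_j=(1+2\varepsilon)m^2e_je_j^\top$, $j\in\mathbb N_m$. Every iterate has the form $K_t+\mu I=p_tyy^\top+\operatorname{diag}(w_t)$ with $p_t\le1$. Let $\bar w_t$ be the arithmetic mean of the entries of $w_t$, and $h_t\le\bar w_t$ their harmonic mean. The minimizer in (13) has entries $h_t/(mw_{t,j})$. Since $V$ increases along the run,

$$1\le V(K_t)=p_t+h_t/m\le1+\bar w_t/m.\tag{14}$$

An entry $w_{t,j}$ can increase only when $G_t=B_j$. In that case let $z$ be the minimizer for $K_{t+1}$. Neither line search passes the minimum of $Q_\mu$ on the segment, so $(z,(B_j-K_t)z)\ge0$. Consequently

$$(1+2\varepsilon)m^2z_j^2\ge(z,K_{t+1}z)=V(K_{t+1})-\mu\|z\|^2\ge1-\mu\ge(1+2\varepsilon)^{-1}.$$

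It follows that $w_{t+1,j}\le(1+2\varepsilon)\bar w_{t+1}$.

Put $\bar w_s:=\mu$ for $2-m\le s\le1$. Given $t\ge2$, let $\tau_j\le t$ be the index following the last use of $B_j$ before time $t$. To the kernels not yet used, assign distinct indices $\tau_j\in[2-m,1]$. All the $\tau_j$ are then distinct, and

$$\bar w_t\le\frac{1+2\varepsilon}m\sum_{j\in\mathbb N_m}\bar w_{\tau_j}.$$

Let $\nu=16\varepsilon/m$, and let $M$ be the maximum of $\bar w_se^{-\nu s}$ over $2-m\le s\le T$. If it were attained at some $s\ge2$, the bound $e^{-x}\le1-x/2$ on $[0,1]$ would give

$$M\le(1+2\varepsilon)\frac Mm\sum_{k=0}^{m-1}e^{-\nu k}\le(1+2\varepsilon)(1-2\varepsilon)M<M.$$

So it is attained at some $s\le1$, and $\bar w_T\le\mu e^{\nu(T+m)}\le\mu e^{1+\nu T}$.

The average of the $B_j$ has $V\ge1+2\varepsilon$. Hence $r_T\le\varepsilon$ requires $V(K_T)\ge1+\varepsilon/2$, and (14) gives $\bar w_T\ge m\varepsilon/2$. Therefore

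$$\nu T\ge\log\frac{m\varepsilon}{2e\mu}\ge\frac12\log\frac m\mu,$$

where we used $\varepsilon\sqrt{m/\mu}\ge\sqrt{32}>2e$. Finally, $\Gamma\le m\log(1+2m/\mu)\le2m\log(m/\mu)$. □

We now turn to the *undamped algorithm* of [3], in which $\lambda_t$ minimizes $Q_\mu$ on the whole segment from $K_t$ to $G_t$. We grant it an exact search over $\Omega$. In the examples below every choice it makes is unique, so they do not depend on tie-breaking.

**Theorem 5.** *Let $m=3$.*

*(a) For the square loss and every $\mu\le10^{-3}$, there are finitely many positive definite basic kernels of norm at most $7$ for which the undamped algorithm, started at one of them, has $r_t>1/7$ for all $t\le1/(300\mu)$.*

*(b) For the hinge loss and $\mu=1/4$, there is a compact set of basic kernels for which the undamped algorithm, started at one of them, has positive definite iterates and $r_t>1/7$ for all $t$.*

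*Proof.* We take $y=(1,1,1)$ and use the matrices $M_j$, vectors $z_j$ and numbers $h_j$ of Lemma 6 in the appendix.

(a) Let $N=\lfloor1/(300\mu)\rfloor\ge3$. Choose $\eta_1>\dots>\eta_N$ in $(7\mu,14\mu)$, and the later terms small enough for Lemma 6 to apply. The basic kernels are $B_j=M_j-\mu I$, $j\in\mathbb N_N$, and $K_1=B_1$.

Suppose that $K_t=B_t$ with $t<N$. The minimizer in (13) is $z_t$, so Lemma 6(i) gives $G_t=B_{t+1}$. Lemma 6(ii) says that $\gamma(B_t,B_{t+1})<0$. By (5), applied at $K=B_{t+1}$, this kernel is the only minimizer of $Q_\mu$ on the segment. By induction, $K_t=B_t$ and $V(K_t)=h_t\le1.1$ for all $t\le N$. Lemma 6(iii) gives $V(\hat K)\ge1.3$, so $r_t\ge2/13>1/7$.

(b) Let $Q(w)=\sum_i\max(0,1-w_i)$ and take any admissible sequence $\eta_j$. Set $P=\frac12I+\frac16yy^\top$, so that $Py=y$. The basic kernels are $B_j=P^{-1}M_jP^{-1}$, $j\ge1$, together with their limit points, and $K_1=B_1$.

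The vector $c=Pz_t/h_t$ has entries in $(0,1)$ and satisfies $B_tc=y$. As $\partial Q(y)=[-1,0]^3$, it solves (4) for $K=B_t$. Hence $Q_\mu(B_t)=\mu/h_t$ and $(c,B_jc)=(z_t,M_jz_t)/h_t^2$. The induction in (a) now gives $K_t=B_t$ for all $t$. For the average $\bar B$ of $B_1,B_2,B_3$, Lemma 6(iii) gives $Q_\mu(\bar B)\le\mu(y,\bar B^{-1}y)\le\mu/1.3$. So again $r_t\ge2/13$. □

On the problems in (a), the damped algorithm reaches error $1/7$ in $O(\log(1/\mu))$ iterations by Theorem 3. On the problem in (b), it converges at the rate $O(t^{-1}\log t)$ by Theorem 1. The limit points in (b) are singular, so that example does not conflict with [2].

Arbitrarily long stalls also occur for Gaussians with general covariance. Take the square loss, the inputs $0,e_1,e_2,e_3\in\mathbb R^3$, the outputs $(0,1,1,1)$, $\mu=\tau^2$ and the kernels $\exp(-\frac\tau2(x-x',M_j(x-x')))$, $j\in\mathbb N_N$. Use the coordinates $c'=(c_1,c_2,c_3)$ and $\sigma=(c_0+\dots+c_3)/\sqrt\tau$. For the $j$-th kernel $K$, the form $(c,(K+\mu I)c)/\tau$ tends to $\sigma^2+(c',M_jc')$ as $\tau\to0$. The proof of (a) uses finitely many strict inequalities, so for any $N\ge3$ and small enough $\tau$ the first $N$ iterates have error above $1/7$.

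In these examples the algorithm discards kernels which it needs later. The fully corrective algorithm never discards one. It keeps a working set of basic kernels, lets $K_t$ be an optimal mixture of them, and adds the maximizer of $\gamma(G(\omega),K_t)$ to the set. In the dual it is a cutting plane method of Kelley type. Nemirovski showed that Kelley's method can be exponentially slow for general convex functions, by an example which relies on a bad choice among minimizers, see [14, Sect. 3.3]. Our example has no such freedom. It uses the known inequalities which describe lexicographic order on the cube, see [12].

**Theorem 6.** *For every $m\ge3$ there is a square loss problem with $\log(1/\mu)=O(m)$ and positive definite basic kernels of trace at most $3$ with the following property. The fully corrective algorithm, started from a working set of $m$ of these kernels, has $r_t>1/(4m)$ for all $t\le2^{m-1}$. The damped algorithm reaches error $1/(4m)$ in $O(m^3)$ iterations from any initial kernel.*

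*Proof.* Let $n=m-1$ and $y=(1,0,\dots,0)$. We write the feasible vectors in (13) as $(1,z)$ with $z\in\mathbb R^n$, so that symmetric matrices correspond to quadratic polynomials in $z$. Set

$$\eta=\frac1{12n},\qquad\mu=4^{-m}\eta,\qquad\phi(z)=1+\sum_{i\in\mathbb N_n}4^{-i}(1+z_i)^2.$$

For an affine function $a$, let $B_a+\mu I$ be the matrix of $a^2+\eta\phi$. The inequality $(c_0+c_i)^2\ge c_i^2/2-c_0^2$ shows that the matrix of $\phi$ is at least $\frac124^{-n}I$. Thus $B_a$ is positive definite.

Order $\{0,1\}^n$ lexicographically. For a vertex $u\ne0$ whose last nonzero entry is $u_k$, put

$$S_u(z):=z_k+\sum_{i<k,\ u_i=0}z_i.$$

If $v$ is a vertex and $u\le v$, then $S_u(v)\ge1$. Indeed, either $v$ agrees with $u$ up to position $k$, or they first differ at a position $i<k$ with $u_i=0$ and $v_i=1$. If $u$ is the successor of $v$, then $S_u(v)=0$.

Choose numbers $\sigma_u\in(\frac1{2n},\frac1n)$ which decrease strictly with $u$. The basic kernels are the $B_a$ for the functions

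$$a_0=1,\qquad a_i=1-\frac{z_i}n\ \ (i\in\mathbb N_n),\qquad a_u=1+\sigma_u(1-S_u),\qquad a_*=1+\frac{z_1}{2n}.$$

These functions are nonnegative on the cube, and the kernels have trace at most $3$. The initial working set consists of $a_0,\dots,a_n$.

Suppose that the kernels added so far are the $a_u$ with $0\ne u\le v$. We claim that every optimal mixture has $V=1+\eta\phi(v)$ and minimizer $v$ in (13). Every working function has $a(v)\in[0,1]$, so every mixture has value at most $1+\eta\phi(v)$ at $v$. By strict convexity, it suffices to find one mixture of functions with $a(v)=1$ whose polynomial is stationary at $v$.

The gradient $g=\nabla\phi(v)$ has entries $g_i=2\cdot4^{-i}(1+v_i)$. When $v_k=1$, let $u(k)\le v$ be obtained from $v$ by setting all entries after the $k$-th to zero. Then $S_{u(k)}(v)=1$ and

$$g=\sum_{v_k=1}g_k\nabla S_{u(k)}+\sum_{v_i=0}\tilde g_ie_i,\qquad\tilde g_i:=g_i-\sum_{k>i,\ v_k=1}g_k\in[0,g_i].$$

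Give $a_{u(k)}$ the weight $\eta g_k/(2\sigma_{u(k)})$ when $v_k=1$, and $a_i$ the weight $n\eta\tilde g_i/2$ when $v_i=0$. These weights sum to at most $n\eta\sum_ig_i\le1/9$. Placing the rest on $a_0$ gives the required mixture.

The next search therefore maximizes $a(v)$. Unless $v$ is the last vertex, the unique maximizer is $a_u$ with $u$ the successor of $v$. So the first $2^n$ iterates visit the vertices in order, and each has $V\le1+\frac73\eta\le1+\frac1{4n}$.

On the other hand, the convex combination of $a_*$ and $a_{(1,0,\dots,0)}$ in which $z_1$ cancels is a constant of size at least $1+\frac1{4n}$. By Jensen's inequality, the corresponding mixture has $V\ge1+\frac1{2n}$. Hence $r_t\ge1/(4n+2)>1/(4m)$ for $t\le2^n$. The last assertion follows from Theorem 3, since $\Gamma\le m\log(1+1/\mu)=O(m^2)$. □

## 5 Conclusion

We have shown that the finite representation theorem of [3] has an algorithmic counterpart. With a damped step, a number of greedy iterations nearly linear in the sample size gives any fixed relative accuracy, uniformly over losses, kernel families, data and regularization parameters. For Gaussians the sample size drops out as well, and for the square loss the worst-case order is $\Gamma/\varepsilon$. Exact line search and full correction gain at least as much in any single step, yet they can be exponentially slower overall.

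Our bounds count searches over $\Omega$ and do not address the cost of a search, which depends on the family. We do not know whether the factor $\log(1/\varepsilon)$ in Theorem 1 is needed, nor whether the undamped algorithm can stall on the one-parameter family (10).

## A Appendix

The first lemma adapts the initialization used in [10] for enclosing ellipsoids to matrices of any rank.

**Lemma 5.** *Suppose that $\mathcal K$ contains a positive definite matrix. Then $m$ maximizations of forms $(c,G(\omega)c)$ over $\Omega$, each up to a factor $\theta$, produce $K_1\in\mathcal K$ such that $\det K\le(m/\theta)^m\det K_1$ for all $K\in\mathcal K$.*

*Proof.* For $j=1,\dots,m$, choose $c_j\ne0$ orthogonal to $v_1,\dots,v_{j-1}$. Find a basic kernel $B_j$ with

$$h_j:=(c_j,B_jc_j)\ge\theta\max\{(c_j,G(\omega)c_j):\omega\in\Omega\}>0,$$

and set $v_j=B_jc_j/\sqrt{h_j}$. By the Cauchy–Schwarz inequality, $v_jv_j^\top\preceq B_j$.

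Let $K_1$ be the average of the $B_j$, and let $C$ be the matrix with columns $c_j$. The matrix with entries $(c_j,v_i)$ is triangular with diagonal entries $\sqrt{h_j}$. Hence $C$ is invertible and $\det(C^\top K_1C)\ge m^{-m}\prod_jh_j$. For $K\in\mathcal K$, Hadamard's inequality gives $\det(C^\top KC)\le\theta^{-m}\prod_jh_j$. □

The second lemma supplies the matrices for Theorem 5. On the plane $(z,y)=1$, each of them is nearly flat along one side of a triangle, and their minimizers circle through its vertices.

**Lemma 6.** *Let $y=(1,1,1)$ and let $\eta_1>\eta_2>\dots>0$ have sum at most $1/20$. There are matrices $M_j$ with $\frac{\eta_j}6I\preceq M_j\preceq7I$, numbers $h_j\in[1,1.1]$ and vectors $z_j\in[-\frac1{400},1]^3$ such that $(z_j,y)=1$, $M_jz_j=h_jy$ and the following hold.*

*(i) On the closure of $\{M_j:j\ge1\}$, the function $M\mapsto(z_t,Mz_t)$ is maximized only at $M_{t+1}$.*

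*(ii) $(z_{t+1},M_tz_{t+1})<h_{t+1}$.*

*(iii) $\frac13(z,(M_1+M_2+M_3)z)\ge1.3$ whenever $(z,y)=1$.*

*Proof.* Indices of coordinates are taken modulo $3$. Let $\zeta=10^{-4}$ and

$$s_j=\sqrt{\zeta\eta_{j+1}}<\frac1{400},\qquad h_j=1+2\sum_{i<j}\eta_i,\qquad b_j=4-h_j-\frac{\zeta\eta_j^2}2\in[2.89,3].$$

Define linear forms on $\mathbb R^3$ by

$$u_j(c)=\frac{c_{j-1}-s_j(c,y)}{1-s_j},\qquad v_j(c)=c_{j-1}+c_{j+1}-u_j(c),$$

and set

$$(c,M_jc)=h_j(c,y)^2+b_ju_j(c)^2+\eta_jv_j(c)^2,\qquad z_j=e_j+s_j(e_{j-1}-e_{j+1}).$$

The forms $u_j$ and $v_j$ have norm at most $1.01$, which gives $M_j\preceq7I$. Solving for the coordinates gives

$$c_{j-1}=(1-s_j)u_j+s_j(c,y),\qquad c_{j+1}=v_j+s_ju_j-s_j(c,y),\qquad c_j=(c,y)-u_j-v_j.$$

Hence $\|c\|^2\le6((c,y)^2+u_j^2+v_j^2)$, and so $M_j\succeq\frac{\eta_j}6I$.

We now evaluate the forms at $z_t$.

If $j\equiv t$, then $u_j=-v_j=(s_t-s_j)/(1-s_j)$, and $(z_t,M_jz_t)<2$. For $j=t$ both forms vanish, so $M_tz_t=h_ty$.

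If $j\equiv t-1$, then $u_j=-(s_t+s_j)/(1-s_j)$ and $|v_j|\le1.01$. Again $(z_t,M_jz_t)<2$. For $t=j+1$ we have $u_j^2\le9s_j^2\le9\zeta\eta_j$, whence

$$(z_{j+1},M_jz_{j+1})\le h_j+(27\zeta+1.03)\eta_j<h_{j+1}.$$

This is (ii).

If $j\equiv t+1$, then $u_j=1$ and $v_j=s_t$, so that

$$(z_t,M_jz_t)=4+\frac\zeta2\big(\eta_{t+1}^2-(\eta_j-\eta_{t+1})^2\big).$$

This is largest exactly for $j=t+1$, where it exceeds $4$. The three limit points of the $M_j$ are the forms $h(c,y)^2+(4-h)c_i^2$ with $h=\lim h_j$, and these are at most $4$ at $z_t$. This proves (i).

Finally, if $(z,y)=1$ then $\sum_{j=1}^3(1-s_j)u_j(z)=1-s_1-s_2-s_3\ge0.99$. Hence $\sum_{j=1}^3u_j(z)^2\ge0.326$, and the average in (iii) is at least $1+2.89\cdot0.326/3>1.3$. □
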